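# The Isotropy Cost of Gaussian Mixtures: Complete Classification and Near-Optimal Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

For which Gaussian mixtures does anisotropic dilation improve the best Gibbs regularizer, and how small can the improvement be? Newman and Leong measure the improvement by the **isotropy cost** $\Delta(P)$. They prove that for a centered mixture it vanishes exactly when the covariances are proportional. We strengthen this theorem in two ways. First, we allow arbitrary means: in dimension $d\ge2$, a finite Gaussian mixture has zero cost if and only if all means vanish and all covariances are proportional. Second, we make the centered theorem quantitative. Consider $k$ components whose covariances have projective diameter $\delta\le1/2$, and whose weights and covariance eigenvalues lie in $[1/\Lambda,\Lambda]$. For every $\varepsilon>0$ we show that $\Delta(P)\ge\delta^{Ck^{1+\varepsilon}\log\Lambda}$, where $C=C(d,\varepsilon)$. We also construct mixtures with $\Lambda=k^{O(1)}$ and $\Delta(P)\le(C\delta)^{k-1}$. In fixed dimension, the optimal stability exponent for polynomially conditioned mixtures is therefore $k^{1+o(1)}$.

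## 1 Introduction

A regularizer for an inverse problem can be chosen by fitting its Gibbs density to the data distribution $P$. Among gauges of star bodies, the best fit in Kullback–Leibler (KL) divergence is determined by a radial moment of the density of $P$ [9]. Newman and Leong [12] enlarge this model by anisotropic dilations $x\mapsto g(x/\|x\|_2)x$. They call the resulting decrease in KL divergence the isotropy cost of $P$, and they compute it as
$$
\Delta(P)=(d+1)\bigl(\log\mathbb E\,\alpha_P(U)-\mathbb E\log\alpha_P(U)\bigr).\tag{1}
$$
Here $U$ is the direction of a sample from $P$, and $\alpha_P$ is the diagnostic ratio recalled in Section 2.

Their principal positivity theorem states that a centered finite Gaussian mixture has $\Delta(P)>0$ unless its covariances are proportional. For nonzero means, they establish positivity for a single Gaussian. They also give a lower bound in terms of the parameters for one family of two-component mixtures in the plane [12, Section 4.3]. Three questions remain.

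1. Can the means and covariances of several components be balanced so that the cost vanishes?
2. How large must the cost be when the covariances are a given distance from proportional?
3. How quickly does this guarantee deteriorate with the number of components?

### 1.1 Our Contributions

**Classification of All Finite Gaussian Mixtures.** In Section 3, we show that for $d\ge2$ the cost vanishes only for centered mixtures with proportional covariances (Theorem 1). The result holds for any two orders of radial moments, so it also applies to regularizers of any degree of homogeneity.

**A Near-Linear Stability Exponent.** In Section 4, we prove that every centered mixture of at most $k$ Gaussians satisfies
$$
\Delta(P)\ge\min\{\delta(P),1/2\}^{\,Ck^{1+\varepsilon}\log\Lambda}
$$
(Theorem 5). Here $\delta(P)$ measures the failure of proportionality, and $\Lambda$ bounds the conditioning of the weights and covariances. We assume no separation between individual components.

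**Mixtures of Nearly Minimal Cost.** In Section 5, we construct mixtures with diagonal covariances for which $\Delta(P)\le(C\delta(P))^{k-1}$ (Theorem 7). Thus the power of $k$ in Theorem 5 cannot be lowered below one.

### 1.2 Related Work

**Optimal Regularization.** The optimal star body was characterized in [9], and optimal convex bodies are studied in [11]. The bodies defined by radial moments go back to Ball [1]. To our knowledge, [12] is the only earlier work on the isotropy cost. We take from it formula (1), the variance lower bound in (3), and the idea of continuing radial moments to the complex zeros of the quadratic forms. Its proof ends with a parity comparison of power series at one zero. Nonzero means turn these zeros into essential singularities. Quantitative bounds must also handle zeros that are clustered or shielded by other zeros.

**Sums of Radicals.** Our stability proof bounds from below the distance between a power of a sum of radicals and a rational function. A related problem, counting real zeros of sums of radicals, is studied in [2]. Our analytic tools are classical: Hadamard's three-circles theorem and Koebe's distortion theorems [13].

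**Dirichlet Means and Moment Matching.** The beta integral in Section 5 is a special case of the Markov–Krein, or Cifarelli–Regazzini, identity [3]; see also [6, Theorem 2.1] and [7]. Power relations between generalized Stieltjes transforms of beta laws are studied in [4, 5]. Gauss quadrature is a standard way to construct hard instances and approximations for Gaussian mixtures [10, 14]. Here we need two quadrature rules with the same nodes.

## 2 Preliminaries

Throughout, $d\ge2$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$ and $\varepsilon$.

**Radial Moments and the Isotropy Cost.** For a distribution $P$ with density $p$, and for $\nu>0$, put
$$
I_\nu(x):=\int_0^\infty r^{\nu-1}p(rx)\,\mathrm dr,\qquad x\ne0.
$$
The direction $U$ has density $I_d$ on $\mathbb S^{d-1}$, and the diagnostic ratio is
$$
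\alpha_P=I_{d+1}^{\,d/(d+1)}\big/I_d.\tag{2}
$$
Formula (1) is proved in [12, Section 4.2] and may be taken here as the definition of $\Delta$. Taylor's theorem for $-\log$ at $\mathbb E\alpha_P(U)$ gives
$$
\frac{d+1}2\,\frac{\operatorname{Var}\alpha_P(U)}{(\max\alpha_P)^2}\le\Delta(P)\le\frac{d+1}2\,\frac{\operatorname{Var}\alpha_P(U)}{(\min\alpha_P)^2}.\tag{3}
$$
The function $\alpha_P$ is $0$-homogeneous. For an invertible matrix $B$, it satisfies $\alpha_{B_\#P}(Bx)=|\det B|^{1/(d+1)}\alpha_P(x)$. Hence $\Delta$ is invariant under invertible linear maps.

**Gaussian Mixtures.** Let $P=\sum_{j=1}^kw_j\mathcal N(\mu_j,\Sigma_j)$, with $w_j>0$ and $\Sigma_j$ positive definite. Put $q_j(x)=x^\top\Sigma_j^{-1}x$ and $b_j(x)=x^\top\Sigma_j^{-1}\mu_j$. The substitution $s=r\sqrt{q_j(x)}$ gives
$$
I_\nu=\sum_{j=1}^k\frac{w_je^{-q_j(\mu_j)/2}}{\sqrt{(2\pi)^d\det\Sigma_j}}\;q_j^{-\nu/2}J_\nu\!\left(\frac{b_j}{\sqrt{q_j}}\right),
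\qquad
J_\nu(z):=\int_0^\infty s^{\nu-1}e^{-s^2/2+zs}\,\mathrm ds.\tag{4}
$$
The function $J_\nu$ is entire and increasing on $\mathbb R$. It satisfies
$$
|J_\nu(z)|\le J_\nu(\operatorname{Re}z),\qquad J_\nu(R)\sim\sqrt{2\pi}\,R^{\nu-1}e^{R^2/2}\quad(R\to+\infty).\tag{5}
$$

**Propagation of Smallness.** Write $D(x,r)$ for an open disc in $\mathbb C$. The three-circles theorem says that $\log\max_{|z-x|=r}|F(z)|$ is convex in $\log r$ when $F$ is holomorphic on an annulus centered at $x$.

We use the following consequence. Let $v_0,\dots,v_N$ be the vertices of a polygonal path with edges of length at most $\rho/8$. Suppose that the continuation of $F$ along the path is holomorphic and bounded by $M$ on each $D(v_i,\rho/2)$. Then
$$
|F|\le Me^{-V}\text{ on }D(v_0,\rho/8)\quad\Longrightarrow\quad|F|\le Me^{-V/2^N}\text{ on }D(v_N,\rho/8).\tag{6}
$$
To see this, apply the theorem at each vertex with radii $\rho/8$, $\rho/4$ and $\rho/2$.

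## 3 Gaussian Mixtures with Zero Isotropy Cost

**Theorem 1 (Classification of Finite Gaussian Mixtures).** *Let $d\ge2$, let $P=\sum_jw_j\mathcal N(\mu_j,\Sigma_j)$ be a finite Gaussian mixture, and let $0<\nu<\nu'$. Then $I_{\nu'}^{1/\nu'}/I_\nu^{1/\nu}$ is constant on $\mathbb S^{d-1}$ if and only if all $\mu_j$ are zero and all $\Sigma_j$ are proportional. In particular, these are exactly the finite Gaussian mixtures with $\Delta(P)=0$.*

*Proof.* If the means vanish and the covariances are proportional, then (4) makes each $I_\nu$ a multiple of $q_1^{-\nu/2}$. The ratio is then constant.

Conversely, suppose that $I_{\nu'}^{\,\nu}=KI_\nu^{\,\nu'}$ on the sphere, and hence on $\mathbb R^d\setminus\{0\}$, but that the mixture is not of this form. We choose linearly independent vectors $e,f$ as follows. If some mean is nonzero, we arrange that $b_j(e)\neq0$ for some $j$. Otherwise, we arrange that some ratio $q_i/q_j$ takes different values at $e$ and $f$.

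For real $t$, write
$$
q_j(te+f)=q_j(e)\,Y_j(t)^2,\qquad Y_j(t)=\sqrt{(t-a_j)(t-\bar a_j)},\qquad\operatorname{Im}a_j>0.
$$
Let $\ell_j(t)=b_j(te+f)/\sqrt{q_j(e)}$, which is a real affine function. Merge the terms of (4) that have the same pair $(a_j,\ell_j)$. For $\tau\in\{\nu,\nu'\}$, this gives
$$
F_\tau(t):=I_\tau(te+f)=\sum_jc_{j,\tau}\,Y_j^{-\tau}J_\tau(\ell_j/Y_j),\qquad c_{j,\tau}>0,
$$
where the pairs $(a_j,\ell_j)$ are now distinct.

Both functions continue to the universal cover of $\mathbb C\setminus\bigcup_j\{a_j,\bar a_j\}$. The identity $\nu F_{\nu'}'F_\nu=\nu'F_\nu'F_{\nu'}$ persists there. Hence $\nu\log|F_{\nu'}|-\nu'\log|F_\nu|$ is constant off a discrete set. By continuity,
$$
|F_{\nu'}|^{\nu}=K|F_\nu|^{\nu'}\tag{7}
$$
on the whole cover.

*Case 1: some $\ell_j$ is nonzero.* Let $a=a_j$ for such an index. A real affine function is determined by its value at the nonreal point $a$. So the numbers $\ell_i(a)$ with $a_i=a$ are distinct and not all zero. Relabel so that $a_1=a$ and $\ell_1(a)$ has the largest modulus among them. Every other index with $a_i=a$ then satisfies $\operatorname{Re}(\ell_i(a)/\ell_1(a))<1$.

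The function $Y_1^2/\ell_1^2$ has a simple zero at $a$. Hence there is a curve $t(R)$, tending to $a$ as $R\to\infty$, on which it equals $R^{-2}$. After one turn around $a$ if necessary, we have $\ell_1/Y_1=R$ on this curve.

For the other indices with $a_i=a$, we have $Y_i=Y_1$. Therefore $\operatorname{Re}(\ell_i/Y_i)\le\theta R$ for a fixed $\theta\in(0,1)$ and all large $R$. The terms with $a_i\ne a$ stay bounded. By (5), the first term dominates, and
$$
\log|F_\tau(t(R))|=R^2/2+O(\log R),\qquad\tau\in\{\nu,\nu'\}.
$$
Now (7) forces $\nu=\nu'$, a contradiction.

*Case 2: all $\ell_j$ vanish.* Then $F_\tau=\sum_j\gamma_{j,\tau}Y_j^{-\tau}$ with $\gamma_{j,\tau}>0$. The $a_j$ are distinct, and there are at least two of them by the choice of $e,f$. Letting $t\to a_j$ in (7) gives $\gamma_{j,\nu'}^{\,\nu}=K\gamma_{j,\nu}^{\,\nu'}$ for every $j$. For real $t$, put $X_j=\gamma_{j,\nu}Y_j(t)^{-\nu}>0$. Since $\nu'/\nu>1$,
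$$
F_{\nu'}=K^{1/\nu}\sum_jX_j^{\nu'/\nu}<K^{1/\nu}\Bigl(\sum_jX_j\Bigr)^{\nu'/\nu}=K^{1/\nu}F_\nu^{\nu'/\nu}.
$$
This again contradicts (7).

The statement about $\Delta$ is the case $(\nu,\nu')=(d,d+1)$, by (2) and (3). ∎

**Remark 1.** For regularizers of degree $\tau>0$, the optimal bodies without and with anisotropic dilation have radial functions proportional to $I_{d+\tau}^{1/(d+\tau)}$ and $I_d^{1/d}$ [12, Section 4.4]. Theorem 1 determines when they are dilates, for every $\tau$. The assumption $d\ge2$ is necessary, since every symmetric mixture on the line has zero cost.

## 4 Stability of the Isotropy Cost

We now bound the cost of a centered mixture from below in terms of its parameters.

**Definition 2 (Conditioned Mixtures and Shape Diameter).** For $\Lambda\ge2$, let $\mathcal M(k,\Lambda)$ be the class of centered Gaussian mixtures on $\mathbb R^d$ with at most $k$ components, all weights at least $1/\Lambda$, and all covariance eigenvalues in $[1/\Lambda,\Lambda]$. The *shape diameter* of such a mixture is
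$$
\delta(P):=\max_{i,j}\;\log\frac{\max_{x\ne0}q_j(x)/q_i(x)}{\min_{x\ne0}q_j(x)/q_i(x)}.
$$

This is the diameter of the covariances in Hilbert's projective metric. It is linearly invariant, and it vanishes exactly when the covariances are proportional.

The strategy is as follows. On a complexified great circle, one of $I_d,I_{d+1}$ is rational and the other is a sum of radicals. If the cost is small, a power of this sum is close to a rational function. Continuing around a branch point then forces a partial sum to be small, which contradicts positivity of the weights. The difficulty is that (6) loses a factor exponential in the length of the path. We therefore need a route to the branch points along which the total loss is only $k^{1+\varepsilon}$.

### 4.1 Approaching a Finite Set in the Plane

Fix $T=512$. For a finite nonempty set $E\subset\mathbb C$ and $x\notin E$, define a radius, a window and a count:
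$$
r_E(x)=\operatorname{dist}(x,E),\qquad B_E(x)=D(x,Tr_E(x)),\qquad N_E(x)=\#(E\cap B_E(x))\ge1.
$$
Given a bound $M$, we measure the smallness of a function $F$ near $x$ by
$$
V_E(F,x)=\log\frac M{\sup_{D(x,r_E(x)/4)}|F|}.
$$

The next lemma offers either a short loop or a move to a smaller window. In a move, the smallness decreases by nearly the same factor as our bound on the count.

**Lemma 3 (Loop or Descent).** *For each $\varepsilon>0$ there are $\lambda,\eta\in(0,1/2]$ and $C_\varepsilon$ with the following property. Let $E$ and $x$ be as above, and let $r=r_E(x)$. Let $\Omega$ be the component of $\{z\in B_E(x):\operatorname{dist}(z,E)>\eta r\}$ that contains $x$. Then one of the following holds.*

*(a) There is a closed polygon based at $x$ with odd winding number around some point of $E$. It has at most $C_\varepsilon$ vertices, all in $\Omega$, and its edges have length at most $\eta r/8$.*

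*(b) The domain $\Omega$ is simply connected and contains a point $y$ such that, with $r'=r_E(y)$:*

- *(b1) $\lambda^3r\le r'\le r/(2T(T+2))$ and $D(y,T(T+2)r')\subset B_E(x)$;*
- *(b2) $N_E(y)\le\lambda N_E(x)$;*
- *(b3) some $a\in E$ satisfies $Tr'\le|a-y|\le(T+2)r'$;*
- *(b4) every holomorphic $F$ on $\Omega$ with $|F|\le M$ satisfies*
$$\lambda^{1+\varepsilon}V_E(F,x)\le V_E(F,y)\le\lambda^{-1-\varepsilon}V_E(F,x).$$

The proof is in the Appendix.

In case (a), write $F^\gamma$ for the continuation of $F$ around the polygon $\gamma$. Suppose that all branches of $F$ are holomorphic and bounded by $M$ on $D(x,r/2)$ and on the discs of radius $\eta r/2$ about the vertices. Then (6), followed by the three-circles theorem on $D(x,r/2)$, gives
$$
V_E(F^\gamma,x)\ge c\,V_E(F,x).\tag{8}
$$

### 4.2 A Lower Bound for Sums of Radicals

**Proposition 4 (Separation from a Rational Function).** *Fix $\varepsilon>0$, an odd integer $n\ge1$ and an even integer $m\ge2$. Let $\Lambda\ge\max\{2,k\}$ and $c_j,c_j'\in[1/\Lambda,\Lambda]$. Let $a_1=0$ and $a_2,\dots,a_k\in\mathbb C$, with $a:=\max_j|a_j|\in(0,1-1/\Lambda]$. Put*
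$$
Q_j(z)=(1-a_j/z)(1-\bar a_jz),\qquad H=\sum_{j=1}^kc_jQ_j^{-n/2},\qquad R=\Bigl(\sum_{j=1}^kc_j'Q_j^{-m/2}\Bigr)^n,
$$
*taking positive roots on the unit circle. Then, with $C=C(n,m,\varepsilon)$,*
$$
\max_{|z|=1}|H^m-R|\ge\exp\bigl(-Ck^{1+\varepsilon}\log\Lambda\,\log(e/a)\bigr).
$$

*Proof.* In this proof, constants depend only on $n,m,\varepsilon$. After a rotation, the positive number $a$ is one of the $a_j$. Put $\Phi=H^m-R$, and let $H_J=\sum_{j\in J}c_jQ_j^{-n/2}$ for a set $J$ of indices.

**Step 1: Construction of a path.** Let
$$
E=\{a_1,\dots,a_k\},\qquad r_0=\frac{a(1-a)}{4T},\qquad x_0=a+r_0.
$$
Then $r_E(x_0)=r_0$ and
$$
D(x_0,(T+1)r_0)\subset\{a/2<|z|<1\}.\tag{9}
$$
Apply Lemma 3 repeatedly, moving from $x_i$ to $x_{i+1}=y$, until alternative (a) holds at some $x_t$. This happens eventually, by (b2). Let $\gamma$ be the resulting polygon, and let $S\neq\emptyset$ consist of the indices $j$ for which $\gamma$ has odd winding number around $a_j$. These points lie in $B_E(x_t)$. In particular, $1\notin S$.

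If $t=0$, we stop and put $l=0$. If $t\ge1$, let $E'=\{a_j:j\notin S\}$. The point given by (b3) lies outside $B_E(x_t)$, so it belongs to $E'$. Together with (b1), this gives
$$
r_E(x_t)\le r_{E'}(x_t)\le(T+2)r_E(x_t),\qquad B_{E'}(x_t)\subset B_E(x_{t-1}).\tag{10}
$$
Starting from $x_t$, apply the lemma repeatedly to $E'$, until (a) holds at some $x_l$ with $l\ge t$. Let $\gamma'$ be this polygon. Let $S'\neq\emptyset$ consist of the $j\notin S$ for which $\gamma'$ has odd winding number around $a_j$.

By (b2) and (10), we have $1\le N_{E'}(x_l)\le\lambda^{l-1}k$. Thus in all cases
$$
\lambda^l\ge\lambda/k.\tag{11}
$$
All windows lie in $B_E(x_0)$, and all radii lie between $\lambda^3r_0/k^3$ and $r_0$.

Let $\Gamma$ be a path that runs along the real axis from $1$ to $x_0$, and then from each $x_i$ to $x_{i+1}$ inside the corresponding simply connected domain. All germs at the points $x_i$ are obtained by continuation along $\Gamma$. After the switch to $E'$, we continue only the terms with $j\notin S$.

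**Step 2: A common upper bound.** Put $\sigma=\eta\lambda^3r_0/(2k^3)$. Suppose that $a/2<|z|<1+(1-a)/2$ and $|z-a_j|\ge\sigma$. Then
$$
\min\{1/2,\sigma/(2a)\}\le|1-a_j/z|\le3,\qquad(1-a)/2\le|1-\bar a_jz|\le2.
$$
Since $k\le\Lambda$ and $1-a\ge1/\Lambda$, it follows that $\Lambda^{-C}\le|Q_j(z)|\le6$.

Every domain and disc used below satisfies these conditions for each index $j$ that occurs in the function being continued. We may therefore fix $M=\Lambda^C\ge2$ which bounds, on these sets, all branches of $\Phi$ and the sums $2\sum_{j\in J}c_j|Q_j|^{-n/2}$. We define $V_E$ and $V_{E'}$ with this $M$.

**Step 3: Partial sums are not small.** We claim that
$$
V_E(H_J,x_0)\le C\log\Lambda\quad\text{for every }J\neq\emptyset,\tag{12}
$$
and that, if $t\ge1$,
$$
V_E(H_S,x_t)\le C\log\Lambda,\qquad V_{E'}(H_{S'},x_l)\le C\log\Lambda.\tag{13}
$$
Both claims rest on the following observation. If the arguments of the terms of $H_J(z)$ differ pairwise by at most $\pi/3$, then $|H_J(z)|$ is at least half the modulus of any one term. Hence $|H_J(z)|\ge\Lambda^{-C}$.

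For (12), take $z_0=\min\{1,10na\}$. If $z_0=1$, all terms are positive at $z_0$. Otherwise, $|a_j/z_0|$ and $|a_jz_0|$ are at most $1/(10n)$, so every term has argument in $[-\pi/20,\pi/20]$. Moreover, $0\le z_0-x_0\le Cr_0$. Applying (6) along $[x_0,z_0]$ with $\rho=r_0$ gives (12).

For (13), let $(J,i)$ be $(S,t)$ or $(S',l)$. Put $r_h=r_E(x_h)$ for $h<t$, and $r_h=r_{E'}(x_h)$ for $h\ge t$. By (b1) and (10), we have $r_{h+1}\le r_h/2$. The set $A_J=\{a_j:j\in J\}$ has diameter at most $2Tr_i$. Fix the least integer $i_0$ with $2^{i_0}\eta\ge20nT$.

Suppose first that $i\ge i_0$. The part of $\Gamma$ ending at $x_{i-i_0}$ stays at distance at least
$$
\eta r_{i-i_0}\ge10n\operatorname{diam}A_J
$$
from $A_J$. It also lies in the closed unit disc, where $|1-\bar a_jz|\ge|z-a_j|$. Hence, for $j,j'\in J$, both factors in
$$
\frac{Q_j(z)}{Q_{j'}(z)}=\frac{z-a_j}{z-a_{j'}}\cdot\frac{1-\bar a_jz}{1-\bar a_{j'}z}
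$$
stay within $1/(10n)$ of $1$ along this part of $\Gamma$.

The sum of their principal logarithms is real at $z=1$. It is therefore the branch of $\log(Q_j/Q_{j'})$ obtained by continuation. It follows that the terms of $H_J(x_{i-i_0})$ have arguments within $\pi/20$ of each other. So the smallness of $H_J$ at $x_{i-i_0}$ is at most $C\log\Lambda$.

If $i<i_0$, we use (12) at $x_0$ instead. In either case, at most $i_0$ applications of the upper bound in (b4) give (13). At the switch from $E$ to $E'$ we use $V_{E'}\le V_E$.

**Step 4: Propagation and monodromy.** Suppose that $|\Phi|\le Me^{-W}$ on the unit circle, where $W\ge0$. The function $\Phi$ is single-valued on $a<|z|<1/a$, and $|\Phi|\le M$ on $|z|=a+r_0/2$. The three-circles theorem gives
$$
V_E(\Phi,x_0)\ge\frac{c\,(r_0/a)\,W}{\log(1/a)}\ge\frac{cW}{\log(e/a)}=:W_0,
$$
where we used $(1-a)\log(e/a)\ge\log(1/a)$. By (b4),
$$
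V_E(\Phi,x_t)\ge W_1:=\lambda^{(1+\varepsilon)t}W_0.
$$

Put $X=H_S$ and $Y=H_{S^c}$. By (9), the polygon $\gamma$ winds around neither $0$ nor any $1/\bar a_j$. Continuation around $\gamma$ therefore changes the sign of $X$ and preserves $Y$. It also preserves $R$, which is rational because $m$ is even. Consequently,
$$
\Phi-\Phi^\gamma=(Y+X)^m-(Y-X)^m=\prod_{\zeta^m=1}F_\zeta,\qquad F_\zeta:=(1-\zeta)Y+(1+\zeta)X.
$$

Let $r=r_E(x_t)$. By (8), this product has modulus at most $2Me^{-cW_1}$ on $\overline{D(x_t,r/4)}$. Thus the nonnegative superharmonic functions $\log(M/|F_\zeta|)$ have sum at least $cW_1$ on that disc. One of them has mean at least $cW_1/m$ on its boundary. By the Poisson inequality, that function is at least $cW_1/(3m)$ on $D(x_t,r/8)$.

For this $\zeta$, the three-circles theorem and (8) show that both $F_\zeta$ and $F_\zeta^\gamma$ have smallness at least $cW_1$ at $x_t$. Their half-sum is $(1-\zeta)Y$ and their half-difference is $(1+\zeta)X$. Since $\max\{|1-\zeta|,|1+\zeta|\}\ge1$,
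$$
V_E(X,x_t)\ge cW_1\qquad\text{or}\qquad V_E(Y,x_t)\ge cW_1.
$$
If $t=0$, or if the first inequality holds, Step 3 gives $W_1\le C\log\Lambda$.

In the remaining case, (10) and the three-circles theorem give $V_{E'}(Y,x_t)\ge cW_1$. By (b4), we get $V_{E'}(Y,x_l)\ge c\lambda^{(1+\varepsilon)l}W_0$. Since $H_{S'}=(Y-Y^{\gamma'})/2$, inequality (8) gives a lower bound of the same form for $V_{E'}(H_{S'},x_l)$. By (13), this is at most $C\log\Lambda$.

In every case, $\lambda^{(1+\varepsilon)l}W_0\le C\log\Lambda$. By (11), we conclude that $W\le Ck^{1+\varepsilon}\log\Lambda\log(e/a)$. ∎

### 4.3 From the Planar Estimate to the Isotropy Cost

**Theorem 5 (Stability for Centered Gaussian Mixtures).** *For all $d\ge2$ and $\varepsilon>0$ there is $C=C(d,\varepsilon)$ such that, for all $k\ge1$, $\Lambda\ge2$ and $P\in\mathcal M(k,\Lambda)$,*
$$
\Delta(P)\ge\min\{\delta(P),1/2\}^{\,Ck^{1+\varepsilon}\log\Lambda}.
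$$

*Proof.* We may assume that $\delta:=\delta(P)>0$ and that $P$ has exactly $k$ components. Then $k\le\Lambda$. Relabel so that the maximum defining $\delta$ is attained by the pair $(1,2)$.

By linear invariance, we may take $\Sigma_1$ to be the identity and $\Sigma_2$ to be diagonal, with its extreme eigenvalues in the first two positions. All covariance eigenvalues then lie in $[\Lambda^{-2},\Lambda^2]$. By (2) and (4), the functions $I_d$, $I_{d+1}$ and $\alpha_P$ are $\Lambda^C$-Lipschitz on the sphere, with values in $[\Lambda^{-C},\Lambda^C]$.

Let $u_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. Each $q_j(u_\theta)$ is a positive trigonometric polynomial of degree at most one in $2\theta$. It can therefore be written as
$$
q_j(u_\theta)=\kappa_j|1-a_je^{-2i\theta}|^2=\kappa_jQ_j(e^{2i\theta}),\qquad|a_j|<1,\quad\Lambda^{-2}/4\le\kappa_j\le\Lambda^2.
$$
The ratio of its maximum to its minimum is $\bigl((1+|a_j|)/(1-|a_j|)\bigr)^2$. Hence $a_1=0$ and $a=\max_j|a_j|=\tanh(\delta/4)$. Since $\delta\le4\log\Lambda$, we also have $1-a\ge\Lambda^{-2}$.

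Let $n$ be the odd member and $m$ the even member of $\{d,d+1\}$. Then $I_n^m/I_m^n=\alpha_P^{\pm(d+1)}$. Let $K\in[\Lambda^{-C},\Lambda^C]$ be the value of this ratio at $u_0$. Apply Proposition 4 to $H=I_n$ and $R=KI_m^n$, with $\Lambda^C$ in place of $\Lambda$. For some $\theta$, it gives
$$
|I_n(u_\theta)^m-KI_m(u_\theta)^n|\ge\omega:=\exp\bigl(-Ck^{1+\varepsilon}\log\Lambda\log(e/a)\bigr).
$$
It follows that $|\alpha_P(u_\theta)-\alpha_P(u_0)|\ge\Lambda^{-C}\omega$.

By the Lipschitz bound, $|\alpha_P-\mathbb E\alpha_P(U)|\ge\Lambda^{-C}\omega$ on a spherical cap of radius $\Lambda^{-C}\omega$ about one of these two points. The density of $U$ is at least $\Lambda^{-C}$, so (3) gives
$$
\Delta(P)\ge\Lambda^{-C}\omega^{d+1}.
$$
Finally, $\log(e/a)\le C\log(1/\min\{\delta,1/2\})$, which proves the theorem. ∎

## 5 Mixtures of Nearly Minimal Cost

We now show that the exponent must grow at least linearly in $k$. Let $\beta_\nu$ be the $\mathrm{Beta}(\nu/4,\nu/4)$ law on $[0,1]$. Its $i$-th moment is $(\nu/4)_i/(\nu/2)_i$, in rising-factorial notation. The binomial series therefore gives the classical identity
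$$
\int_0^1(1+ty)^{-\nu/2}\,\beta_\nu(\mathrm dt)=(1+y)^{-\nu/4},\qquad0\le y<1.\tag{14}
$$
The $\nu$-th root of the right side does not depend on $\nu$. We will discretize this identity for $\nu=d$ and $\nu=d+1$ at the same nodes.

**Lemma 6 (Common Quadrature Nodes).** *For every $N\ge2$ there is a set $Z\subset(0,1)$ of at most $2N$ points, with diameter at least $c$, that has the following property. For each $\nu\in\{d,d+1\}$ there are weights $\omega_\nu(t)\in[N^{-C},1]$, $t\in Z$, such that*
$$
\sum_{t\in Z}\omega_\nu(t)f(t)=\int f\,\mathrm d\beta_\nu
$$
*for all polynomials $f$ of degree less than $N$. The constants depend only on $d$.*

*Proof.* Let $Z$ be the union of the nodes of the $N$-point Gauss rules for $\beta_d$ and $\beta_{d+1}$. The first rule reproduces the variance of $\beta_d$, so $\operatorname{diam}Z\ge c$.

Let $\deg f<N$. Markov's inequality on $[0,1]$ states that $\|f'\|_\infty\le2N^2\|f\|_\infty$. Thus $|f|\ge\|f\|_\infty/2$ on an interval of length $1/(4N^2)$. Such an interval has $\beta_\nu$-measure at least $N^{-C}$. Hence
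$$
\|f\|_\infty^2\le A\int f^2\,\mathrm d\beta_\nu,\qquad A=N^C\ge1.
$$

Fix $\nu$. Let $t_i$ be its Gauss nodes and $f_i$ the corresponding Lagrange polynomials. The Gauss weights are $g_i=\int f_i^2\,\mathrm d\beta_\nu\le1$. The last display gives $g_i\ge1/A$ and $\|f_i\|_\infty\le A$.

For each remaining node $t\in Z$, add to the Gauss rule the functional
$$
f\longmapsto\frac1{2NA^2}\Bigl(f(t)-\sum_if_i(t)f(t_i)\Bigr),
$$
which vanishes when $\deg f<N$. Each new node receives weight $1/(2NA^2)$, and each old weight changes by at most $1/(2A)$. All weights are therefore at least $N^{-C}$, and they sum to one. ∎

**Theorem 7 (Mixtures of Exponentially Small Cost).** *For each $d\ge2$ there are $\delta_0,C_0>0$ with the following property. For all $k\ge4$ and $0<\delta\le\delta_0$, there is a mixture $P\in\mathcal M(k,k^{C_0})$ with diagonal covariances such that*
$$
\delta(P)=\delta\qquad\text{and}\qquad\Delta(P)\le(C_0\delta)^{k-1}.
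$$

*Proof.* Apply Lemma 6 with $N=\lfloor k/2\rfloor$. For $0<s\le1/4$, define one centered component for each $t\in Z$ by
$$
w_t\propto\frac{\omega_d(t)}{\sqrt{1+st}},\qquad\Sigma_t=\sigma_t^2\operatorname{diag}\bigl((1+st)^{-1},1,\dots,1\bigr),\qquad\sigma_t=\frac{\omega_{d+1}(t)}{\omega_d(t)}.
$$
This mixture belongs to $\mathcal M(k,k^C)$, and
$$
\delta(P)=\log\frac{1+s\max Z}{1+s\min Z}\ge cs.
$$
By continuity, for small $\delta_0$ we can choose $s\le C\delta$ with $\delta(P)=\delta$.

For $\nu\in\{d,d+1\}$, formula (4) shows that, as a function of $u\in\mathbb S^{d-1}$,
$$
I_\nu(u)\propto\sum_{t\in Z}w_t\sqrt{1+st}\;\sigma_t^{\nu-d}(1+stu_1^2)^{-\nu/2}\propto\sum_{t\in Z}\omega_\nu(t)(1+stu_1^2)^{-\nu/2}.
$$
For $y\ge0$, the Taylor polynomial of $(1+y)^{-\nu/2}$ of degree $N-1$ has error at most
$$
\left|\binom{-\nu/2}N\right|y^N\le2^{\nu/2}(2y)^N.
$$
By Lemma 6 and (14), the last sum therefore equals $(1+su_1^2)^{-\nu/4}\bigl(1+O((2s)^N)\bigr)$, with an implied constant depending only on $d$.

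The main terms cancel in (2). So $\alpha_P$ is a constant times $1+O((2s)^N)$, provided $\delta_0$ is small. Since $2N\ge k-1$, the upper bound in (3) gives $\Delta(P)\le C(2s)^{2N}\le(C_0\delta)^{k-1}$. ∎

Let $\mathfrak e(k,\Lambda)$ be the infimum of the exponents $\gamma$ for which there is a constant $c'>0$ such that $\Delta(P)\ge c'\delta(P)^\gamma$ for all $P\in\mathcal M(k,\Lambda)$ with $\delta(P)\le1/2$.

**Corollary 8 (Optimal Stability Exponent).** *If $k\ge4$ and $\Lambda\ge k^{C_0}$, then for every $\varepsilon>0$,*
$$
k-1\le\mathfrak e(k,\Lambda)\le C(d,\varepsilon)\,k^{1+\varepsilon}\log\Lambda.
$$
*In particular, for fixed $d\geq 2$ and $A\ge C_0$, we have $\mathfrak e(k,k^A)=k^{1+o(1)}$ as $k\to\infty$.*

*Proof.* The upper bound is Theorem 5. The lower bound follows by letting $\delta\to0$ in Theorem 7. ∎

**Remark 2 (Infinite Mixtures).** In the construction above, take $\sigma_t=(t(1-t))^{1/4}$ and a mixing law proportional to $(1+st)^{-1/2}\beta_d(\mathrm dt)$. Then $\sigma_t\beta_d(\mathrm dt)\propto\beta_{d+1}(\mathrm dt)$, so (14) makes $\alpha_P$ exactly constant. Thus finiteness cannot be dropped from Theorem 1, even for centered components with diagonal covariances.

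## 6 Conclusion

In dimension at least two, anisotropic dilation strictly improves the optimal Gibbs fit of every finite Gaussian mixture, except for centered mixtures with proportional covariances. For centered, polynomially conditioned mixtures in fixed dimension, the smallest possible improvement at small shape diameter $\delta$ is $\delta^{k^{1+o(1)}}$.

Several questions remain open. We do not know whether the factor $k^\varepsilon\log\Lambda$ in Corollary 8 can be removed, and we have not tracked the dependence on $d$. Our quantitative bound is also restricted to centered mixtures. Extending it to nonzero means would require a quantitative treatment of the essential singularities in the proof of Theorem 1. A further direction is to ask whether similar rigidity holds for the critic-based objectives of [8].

## 7 Appendix

### 7.1 Proof of Lemma 3

In this proof, $c$ and $C$ are absolute constants. We use Koebe's estimates [13, Section 1.3]. If $\varphi$ maps the unit disc conformally onto $\Omega$ and $|\zeta|=t<1$, then
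$$
\frac t{(1+t)^2}\le\frac{|\varphi(\zeta)-\varphi(0)|}{|\varphi'(0)|}\le\frac t{(1-t)^2},\qquad
\frac{1-t}{(1+t)^3}\le\frac{|\varphi'(\zeta)|}{|\varphi'(0)|}\le\frac{1+t}{(1-t)^3},\tag{15}
$$
$$
\operatorname{dist}(\varphi(\zeta),\partial\Omega)\le(1-t^2)|\varphi'(\zeta)|\le4\operatorname{dist}(\varphi(\zeta),\partial\Omega).\tag{16}
$$
Let $L\ge4$ be a large number, depending only on $\varepsilon$, and put $\eta=1/(32L^2)$.

**Step 1: The multiply connected case.** Suppose that $\Omega$ is not simply connected. Then it contains a simple closed polygon whose interior is not contained in $\Omega$. This interior lies in $B_E(x)$, so it must meet $\overline{D(a,\eta r)}$ for some $a\in E$. That disc misses the polygon, and hence $a$ is inside the polygon. Joining the polygon to $x$ gives a loop in $\Omega$, based at $x$, with winding number $\pm1$ around $a$.

Take a maximal $(\eta r/32)$-separated subset of $\Omega$ containing $x$. This net has at most $C\eta^{-2}$ points. Divide the loop into arcs of diameter at most $\eta r/32$, and move each division point to a nearest net point. The resulting polygon has edges of length at most $\eta r/8$. Each edge and its corresponding arc lie in a common disc that misses $E$, so the winding number is unchanged.

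Repeatedly delete closed subpaths that have even winding number around $a$. At the end no vertex occurs three times, since three occurrences would produce such a subpath. This proves (a).

**Step 2: A random point near the boundary.** Now suppose that $\Omega$ is simply connected, and let $\varphi$ be a Riemann map with $\varphi(0)=x$. Since $\operatorname{dist}(x,\partial\Omega)=(1-\eta)r$, estimate (16) gives $r/2\le|\varphi'(0)|\le4r$.

Put $\rho=1-1/L$. For $\theta$ uniform on $[0,2\pi)$, let
$$
y=\varphi(\rho e^{i\theta}),\qquad s=\operatorname{dist}(y,\partial\Omega).
$$
By (15) and (16),
$$
s\ge\frac{|\varphi'(0)|(1-\rho)^2}{4(1+\rho)^2}\ge\eta r.\tag{17}
$$

The harmonic function $\log\bigl|4(\varphi(\zeta)-x)/(\zeta\varphi'(0))\bigr|$ is nonnegative by (15), and it equals $\log4$ at the origin. By the mean value property and Markov's inequality, with probability at least $3/4$,
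$$
|y-x|\le4^3|\varphi'(0)|\le Tr/2.\tag{18}
$$

For $t\in[1-2/L,\rho]$, the points $te^{i\theta}$ and $\rho e^{i\theta}$ are at pseudohyperbolic distance at most $1/2$. Apply (15) and (16) to a Riemann map centered at $y$. This gives
$$
|\varphi'(te^{i\theta})|\ge cLs,\qquad|\varphi(te^{i\theta})-y|\le Cs.
$$
Since $\varphi$ is injective, every measurable set $\Theta$ of angles satisfies
$$
\operatorname{area}\{\varphi(te^{i\theta}):\theta\in\Theta,\ 1-2/L\le t\le\rho\}\ge cL\int_\Theta s^2\,\mathrm d\theta.\tag{19}
$$
Taking all angles gives $\mathbb Es^2\le Cr^2/L$. So, with probability at least $3/4$,
$$
s\le Cr/\sqrt L.\tag{20}
$$

Next, fix $a\in E$ and $\sigma>0$. Let $\Theta$ be the event that $\sigma\le s<2\sigma$ and $|y-a|\le2Ts$. The corresponding set in (19) lies in $D(a,C\sigma)$, so $\Theta$ has probability at most $C/L$.

By (17) and the bound $s\le Tr$, only $C\log L$ dyadic values of $\sigma$ are needed to cover all cases. Sum over these values and over $a\in E\cap B_E(x)$, and apply Markov's inequality. We obtain an absolute constant $C_1$ such that, with probability at least $3/4$,
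$$
\#\bigl(E\cap B_E(x)\cap D(y,2Ts)\bigr)\le\lambda N_E(x),\qquad\lambda:=\frac{C_1\log L}L.\tag{21}
$$
Fix an angle $\theta$ for which (18), (20) and (21) all hold.

**Step 3: Verification of (b1)–(b3).** For large $L$, estimates (18) and (20) show that the nearest boundary point of $\Omega$ to $y$ is not on $\partial B_E(x)$. Hence $r'=s+\eta r$, and (17) gives $s\le r'\le2s$.

For large $L$ we also have $\lambda\le1/2$, $\lambda^3\le\eta$ and $2s\le r/(2T(T+2))$. Together with (17) and (18), this gives (b1). Property (b2) then follows from (21).

The boundary of the bounded simply connected domain $\Omega$ is connected. It has diameter at least $r>2(T+1)r'$, and it contains a point within distance $r'$ of $y$. It therefore meets the circle $|z-y|=(T+1)r'$. A point of intersection lies inside $B_E(x)$, so its distance from $E$ is $\eta r\le r'$. This proves (b3).

**Step 4: Verification of (b4).** Let $(v,v')$ be either $(x,y)$ or $(y,x)$. By symmetry of the hyperbolic distance, there is a Riemann map $\psi$ onto $\Omega$ with $\psi(0)=v$ and $\psi(\rho)=v'$. At each of these two points, the distance to $\partial\Omega$ lies between $r_E/2$ and $r_E$.

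By (15) and (16), the map $\psi$ sends $\{|\zeta|\le1/20\}$ into $D(v,r_E(v)/4)$. The Schwarz–Pick lemma, applied to $\psi^{-1}$ on $D(v',r_E(v')/2)$, shows that the preimage of $D(v',r_E(v')/4)$ lies in
$$
|\zeta|\le\frac{\rho+1/2}{1+\rho/2}\le1-\frac1{3L}.
$$
The three-circles theorem for $F\circ\psi$ now gives
$$
V_E(F,v')\ge\frac{V_E(F,v)}{3L\log20}.
$$
Since $\lambda=C_1(\log L)/L$, we have $1/(3L\log20)\ge\lambda^{1+\varepsilon}$ once $L$ is large in terms of $\varepsilon$. This proves both inequalities in (b4). ∎
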